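# Which Position Discounts Make an Endless Cascade Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the position discounts $\gamma_k$ of a contextual combinatorial cascading bandit must decay if the agent is to learn with lists of unlimited length. For linear click probabilities in dimension $d\ge 2$ and any $n\ge d^2$, we prove that the $n$-step minimax regret is

$$\Theta\left(d\sqrt{n\Big(\ln N+\sum_{k\le 2^N}\frac{\gamma_k^2}{k}\Big)}\right),\qquad N=\lfloor n/d^2\rfloor+1,$$

with universal constants, for every non-increasing discount sequence. Endless lists are therefore learnable exactly when $\gamma_k\to0$. Under the DCG discount they are no harder than a single item, while slower discounts produce every regret exponent between $1/2$ and $1$. Without discounts, lists of length $K$ have regret $\Theta(\min\{n,d\sqrt{n\ln(KN)}\})$, so no bound entirely free of $K$ is possible. A UCB algorithm with one oracle call per step attains the minimax rate within a factor $O(\sqrt{1+\ln(n)/d})$. When every ordering of the items is feasible, the decrements of the discounts determine the regret, up to logarithms of $n$.

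## 1. Introduction

In a cascading bandit, a user reads a list from the top and stops at the first attractive item (Kveton et al., 2015a). Li et al. (2016) added linear contexts, combinatorial constraints and position discounts, so that a click at position $k$ earns $\gamma_k$. For lists of length at most $K$, their algorithm has regret $O(\frac{d}{p^*}\sqrt{nK}\ln(C_\gamma n))$. Here $C_\gamma=\sum_k\gamma_k^2$, and $p^*$ is the smallest probability of observing a whole list. Later work removed $p^*$ and then the polynomial dependence on $K$.

These analyses take a limit on the length as given. A feed that scrolls without end has no such limit, and only the discounts make its deep positions unimportant. Can the discounts take over the role of $K$, and which property of the sequence matters?

The difficulty is that a long list magnifies small errors. With $k$ similar items, a difference of order $1/k$ in the click probability changes the chance of some click by a constant. Each doubling of the length can thus expose another binary digit of the unknown parameter, and a mistake on digit $j$ costs about $\gamma_{2^j}$. We show that the resulting measure of difficulty is $\sum_j\gamma_{2^j}^2\asymp\sum_k\gamma_k^2/k$.

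First, we determine the minimax regret up to universal constants in terms of this sum. Second, we give an efficient algorithm that works with any approximation oracle, and whose bound contains no $K$, no $p^*$ and no catalog size, even inside logarithms. Finally, we show that free ranking can be polynomially easier than choosing among constrained lists. One ranking algorithm, which never reads the discounts, is nearly optimal for all of them.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm and the results, Section 5 works out examples, and Section 6 concludes. The appendices complete the proofs.

## 2. Related Work

Table 1 lists the closest bounds for linear cascades.

| | role of discounts | regret | lower bound growing with $K$ |
|---|---|---|---|
| Li et al. (2016) | through $C_\gamma$ | $\tilde O(d\sqrt{nK}/p^*)$ | no |
| Li & Zhang (2018) | not studied | $\tilde O(d\sqrt{nK})$ | no |
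| Vial et al. (2022) | not studied | $\tilde O(\sqrt{nd(d+K)})$ | no |
| Liu et al. (2023) | not studied | $\tilde O(d\sqrt n)$ | no |
| This paper | through $\Gamma$ | $\Theta(d\sqrt{n(\ln N+\Gamma)})$ | yes |

*Table 1. The quantity $\Gamma$ is defined in (2). The bound of Vial et al. is for fixed features and large $n$.*

Vial et al. (2022) asked whether longer lists make learning harder or easier. Without features, they found that the length plays no role up to logarithms. Liu et al. (2023) obtained an upper bound of the same kind with contexts. Such statements leave our question open, because a hidden logarithm of $K$ is unbounded for endless lists. Combes et al. (2015) studied position-dependent rewards through instance-dependent bounds at a fixed length. Wang et al. (2013) asked which discounts remain useful on very long lists when evaluating a ranker.

For $K=1$, the rate $d\sqrt{n\ln n}$ is known. Its lower bound is due to Li, Wang & Zhou (2019), whose contexts probe the parameter at finer and finer scales. Our lower bound builds on this idea and uses the list to continue past the scale at which single observations stop being informative.

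Our sharp upper bound uses the log-determinant of the posterior covariance, as do Hamidi & Bayati (2021), and minimax duality, as do Lattimore & Szepesvári (2019). The new step is to control arbitrarily many observations within one round, with a separate potential for each range of positions.

Our algorithm weights observations by variance and uncertainty, following Vial et al. (2022) and Zhou & Gu (2022). Its analysis uses the method of mixtures and determinant-based epochs (Abbasi-Yadkori et al., 2011), with a bounded mixing distribution as in Faury et al. (2020) and Ziemann (2024). It also forgets old data, a device from non-stationary bandits (Russac et al., 2019), which here keeps $K$ out of the confidence radius.

## 3. Problem Formulation

We use the disjunctive model of Li et al. (2016). The discounts satisfy $1=\gamma_1\ge\gamma_2\ge\dots\ge0$, and $K=\sup\{k:\gamma_k>0\}$ may be infinite. There are $L<\infty$ items. The feasible set $\mathcal S$ consists of lists of distinct items, each of length at most $K$.

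At time $t$ the agent sees a context $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$ for each item $a$. The weights $\boldsymbol w_t(a)$ are independent Bernoulli variables with means $w_t(a)=\theta_*^\top x_{t,a}\in[0,1]$, where $\|\theta_*\|_2\le1$. The agent plays $A_t\in\mathcal S$ and observes the weights up to position $O_t$. This is the first position with weight 1, or $|A_t|$ if there is none. We write $\mathcal H_t$ for everything seen before $A_t$ is chosen.

When a list $A=(a_1,\dots,a_{|A|})$ is understood, let $w_k=w(a_k)$ and $x_k=x_{t,a_k}$. Position $k$ is reached with probability $p_k=\prod_{l<k}(1-w_l)$. The expected reward is

$$f(A,w)=\sum_{k\le|A|}\gamma_kp_kw_k=1-\sum_{k<|A|}(\gamma_k-\gamma_{k+1})p_{k+1}-\gamma_{|A|}p_{|A|+1}.\tag{1}$$

An $\alpha$-approximation oracle $\mathcal O_{\mathcal S}(w)$ returns a list with at least $\alpha$ times the optimal reward. The $\alpha$-regret is

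$$R^\alpha(n)=\mathbb E\sum_{t=1}^n\Big(\alpha\max_{A\in\mathcal S}f(A,w_t)-f(A_t,w_t)\Big).$$

An *environment* consists of $\theta_*$ and a function mapping past actions and observations to the next contexts. The minimax regret is

$$R^*(n)=\sup_{L,\mathcal S}\ \inf_{\text{agent}}\ \sup_{\text{environment}}R^1(n).$$

In *free ranking*, $\mathcal S$ contains all lists of length $\min\{K,L\}$. We define $R^*_{\rm rank}(n)$ in the same way for these feasible sets.

Throughout, $d\ge2$, $n\ge d^2$ and $N=\lfloor n/d^2\rfloor+1$. We write $\|x\|_V^2=x^\top Vx$. Asymptotic notation hides only universal constants unless stated otherwise. Define

$$\Gamma=\Gamma(\gamma)=\sum_{j=0}^N\gamma_{2^j}^2.\tag{2}$$

Grouping positions dyadically gives $\Gamma/2\le\sum_{k\le2^N}\gamma_k^2/k\le\Gamma$.

## 4. Algorithms and Results

### 4.1. Algorithm

The first ingredient is a sensitivity bound that may be cut off at any position. For weight vectors $w,w'$ with entries in $[0,1]$ and $0\le\tau\le|A|$, let

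$$\mathrm{err}^\gamma_\tau(w,w')=\sum_{k\le\tau}\gamma_kp_k|w_k'-w_k|+\gamma_{\tau+1}p_{\tau+1}\mathbb 1\{\tau<|A|\},$$

where $p_k$ is computed from $w$.

**Lemma 4.1** *The reward $f(A,w)$ is non-decreasing in $w$, and $|f(A,w')-f(A,w)|\le\mathrm{err}_\tau^\gamma(w,w')$.*

*Proof.* Let $F_{|A|+1}=0$ and $F_k(w)=\gamma_kw_k+(1-w_k)F_{k+1}(w)$. Then $F_1=f$, $0\le F_k\le\gamma_k$, and

$$F_k(w')-F_k(w)=(w'_k-w_k)\big(\gamma_k-F_{k+1}(w')\big)+(1-w_k)\big(F_{k+1}(w')-F_{k+1}(w)\big).$$

Unrolling this identity to the end gives monotonicity. Unrolling it $\tau$ times gives the bound. □

The second ingredient is a partition of the positions $1,\dots,2^N$ into *blocks*. Let $K_0$ be the least power of two with $K_0\ge N$, and let $K_{i+1}=K_i^2$. Block $0$ is $[1,K_0]$, and block $i\ge1$ is $(K_{i-1},K_i]\cap[1,2^N]$. We keep only the nonempty blocks, of which there are at most $1+\lceil\log_2N\rceil\le n$. Let $i(k)$ be the block of position $k$. Put $\bar\gamma_0=\gamma_1$ and $\bar\gamma_i=\gamma_{K_{i-1}}$, so that $\gamma_k\le\bar\gamma_{i(k)}$.

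**Lemma 4.2** *Every non-negative, non-increasing sequence $\gamma$ satisfies*

$$\sum_i\bar\gamma_i^2\log_2K_i\le H(\gamma):=\gamma_1^2\log_2(2N)+4\Gamma(\gamma),\qquad n\gamma_{2^N}\le d\sqrt{n\Gamma(\gamma)}.$$

*Proof.* Block 0 contributes at most $\gamma_1^2\log_2(2N)$. For $i\ge1$, write $K_{i-1}=2^r$, where $r<N$. Block $i$ contributes $2r\gamma_{2^r}^2\le4\sum_{r/2<j\le r}\gamma_{2^j}^2$. These ranges of $j$ are disjoint, because $r$ doubles with $i$. The second claim follows from $\gamma_{2^N}^2\le\Gamma/N$ and $N\ge n/d^2$. □

Algorithm 1 runs one weighted ridge regression per block. When a determinant has grown enough, that regression shrinks its statistics, which keeps its confidence radius fixed. Because the regressions are separate, data from deep positions never cause information from early positions to be forgotten.

> **Algorithm 1** Block-UCB
>
> Set $\beta^2=100(d+\ln n)$ and $\lambda=\beta^2/8$. For each block set $V_i=V_i^0=\lambda I$ and $y_i=0$.
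>
> For $t=1,\dots,n$:
>
> 1. For each item $a$, let $U_t(a)$ be $\min_i\{x_{t,a}^\top V_i^{-1}y_i+\beta\|x_{t,a}\|_{V_i^{-1}}\}$, clipped to $[0,1]$.
> 2. Play $A_t=\mathcal O_{\mathcal S}(U_t)$.
> 3. For $k\le\min\{|A_t|,2^N\}$, set $b_k=\beta\|x_k\|_{V_{i(k)}^{-1}}$ and $s_k=U_t(a_k)+b_k+k^{-2}$.
> 4. Let $\tau_t$ be the first $k$ with $b_1+\dots+b_k\ge1$, or $\min\{|A_t|,2^N\}$ if there is none.
> 5. For $k\le\min\{\tau_t,O_t\}$, add $x_kx_k^\top/s_k$ to $V_{i(k)}$ and $x_k\boldsymbol w_t(a_k)/s_k$ to $y_{i(k)}$.
> 6. For each $i$ with $\det V_i\ge16^d\det V_i^0$, start a new *epoch*: set $V_i\leftarrow V_i/8+\lambda I$, $y_i\leftarrow y_i/8$, and then $V_i^0\leftarrow V_i$.

Apart from the oracle call, a step takes $O((Ld^2+d^3)\ln N)$ arithmetic operations.

Let $\mathcal E_t$ be the event that $\|V_i^{-1}y_i-\theta_*\|_{V_i}\le\beta$ for all $i$ at the start of step $t$. On this event, the Cauchy–Schwarz inequality gives

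$$w_t\le U_t,\qquad U_t(a_k)-w_k\le2b_k.\tag{3}$$

**Lemma 4.3** *With probability at least $1-n^{-2}$, the event $\mathcal E_t$ holds for all $t\le n$, whatever rule selects the lists.*

The proof is in Appendix A.

### 4.2. Results

#### 4.2.1. General Feasible Sets

**Theorem 4.4** *With any $\alpha$-approximation oracle, Block-UCB satisfies*

$$R^\alpha(n)\le62\beta\sqrt{ndH(\gamma)}+d\sqrt{n\Gamma}+1=O\Big(\sqrt{d(d+\ln n)\,n\,(\ln N+\Gamma)}\Big).$$

The proof is in Appendix A. The next theorem is our main result. It shows in particular that Block-UCB is optimal up to a constant whenever $d\ge\ln n$.

**Theorem 4.5** *For every discount sequence,*

$$R^*(n)=\Theta\Big(d\sqrt{n(\ln N+\Gamma)}\Big).$$

*The lower bound holds with contexts fixed in advance. For $d=2$ it needs only two feasible lists.*

*Proof.* (Sketch) For the upper bound, we run Thompson sampling under an arbitrary prior. The error at positions in block $i$ is charged to a potential of size $O(d\ln K_i)$. Lemma 4.2 sums the charges, and duality removes the prior.

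For the lower bound, phase $j$ lasts $n_j$ steps and uses lists of $4^{j-1}$ items to test the $j$-th base-4 digit of each coordinate of $\theta_*$. The phase costs $\Omega(\gamma_{4^{j-1}}d\sqrt{n_j})$, and we take $n_j$ proportional to $\gamma^2_{4^{j-1}}$. Complete proofs are in Appendices B and C. □

Since $\Gamma/N\to\lim_k\gamma_k^2$, the theorem answers the question in the title.

**Corollary 4.6** *Fix $d$ and $\gamma$. Then $R^*(n)=o(n)$ if and only if $\gamma_k\to0$. Moreover, $R^*(n)$ has the same order in $n$ as for $K=1$ if and only if $\sum_{k\le m}\gamma_k^2/k=O(\ln\ln m)$ as $m\to\infty$, where the constants may depend on $\gamma$.*

#### 4.2.2. Free Ranking

An agent that may order the items freely can hedge, so that a mistake delays a click without losing it. The relevant quantities are then

$$g_j=\max_{i\ge j}\big(\gamma_{2^i}-\gamma_{2^{i+1}}\big),\qquad G=\sum_{j=0}^Ng_j^2.$$

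**Theorem 4.7** *For every discount sequence,*

$$\Omega\Big(d\sqrt{n(g_0^2\ln N+G)}\Big)\le R^*_{\rm rank}(n)\le O\Big(d\sqrt{nG}\,\ln^2n+1\Big).$$

*The upper bound is attained by a polynomial-time algorithm that uses nothing about $\gamma$ except $K$.*

The proofs are in Appendices C and D.

In the standard undiscounted cascade, $\gamma_k=\mathbb 1\{k\le K\}$ with $K<\infty$. Then $g_0=1$ and $G=\Gamma=1+\min\{N,\lfloor\log_2K\rfloor\}$. The lower bound of Theorem 4.7 therefore meets the upper bound of Theorem 4.5.

**Corollary 4.8** *In the undiscounted problem of choosing any $K$ items,*

$$R^*_{\rm rank}(n)=\Theta\Big(\min\big\{n,\ d\sqrt{n\ln(KN)}\big\}\Big).$$

#### 4.2.3. Conjunctive Objective

In routing, observation stops at the first blocked edge (Kveton et al., 2015b). If $w$ denotes the blocking probabilities, the discounted conjunctive reward of Li et al. (2016) equals $1-f(A,w)$.

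**Corollary 4.9** *If the blocking probabilities are linear in the contexts, Theorems 4.4 and 4.5 hold for the conjunctive objective, with lower confidence bounds passed to the oracle.*

*Proof.* Give the oracle $\max_i\{x_{t,a}^\top V_i^{-1}y_i-\beta\|x_{t,a}\|_{V_i^{-1}}\}$, clipped to $[0,1]$, and keep $s_k$ unchanged. On $\mathcal E_t$ this vector is optimistic and is within $2b_k$ of $w_k$. Lemmas 4.1 and B.2 are two-sided, so both upper bounds carry over. In Appendix C the best type becomes $-\sigma_j$, and the estimates are unchanged. □

### 4.3. Discussions

For $K$ polynomial in $N$, we have $\Gamma=O(\ln N)$. In this range Theorem 4.5 improves the $O(d\sqrt n\ln n)$ bound of Liu et al. (2023) to the exact order $d\sqrt{n\ln N}$. It also shows that no choice of discounts changes the worst-case regret there by more than a constant.

For longer lists, Corollary 4.8 shows that every $\tilde O(d\sqrt n)$ bound must hide a factor that grows with $K$. With changing contexts, the question of Vial et al. (2022) thus has the answer that longer lists are harder.

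The results have several limits. The hard instances use $2^{d-1}$ types of items and contexts that change over time, and regret exponents above $1/2$ require very long lists. We do not claim the lower bounds for i.i.d. contexts. For $d\ll\ln n$, the agent attaining the exact rate is only shown to exist. Theorem 4.7 leaves a gap of at most $\ln^2n$, and we do not treat the general Lipschitz rewards of Li et al. (2016).

## 5. Examples

We report no experiments. Table 2 evaluates the theorems for endless lists.

| discount $\gamma_k$ | $R^*(n)$ | $R^*_{\rm rank}(n)$ |
|---|---|---|
| $q^{k-1}$, $0<q<1$ | $\min\{n,d\sqrt{n\ln\frac N{1-q}}\}$ | same order |
| $1/\log_2(k+1)$ (DCG) | $d\sqrt{n\ln N}$ | same order |
| $(1+\log_2k)^{-a}$, $a\ge\frac12$ | $d\sqrt{n\ln N}$ | same order |
| $(1+\log_2k)^{-a}$, $0<a<\frac12$ | $d^{2a}n^{1-a}$ | $d\sqrt n$, up to $\ln^2n$ |

*Table 2. Orders of the minimax regret. Constants may depend on $a$.*

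For DCG, $C_\gamma$ is infinite but $\Gamma<3$. In the last row, $\Gamma\asymp N^{1-2a}$. However, $j\mapsto\gamma_{2^j}$ is convex, so the $g_j$ telescope and $G\le1$. Combinatorial constraints therefore change the exponent of $n$.

## 6. Conclusions

Position discounts can replace the limit on the list length, and $\sum_k\gamma_k^2/k$ measures how well they do so, up to universal constants in the regret. For free ranking, the dyadic decrements play the same role. It remains open to find an efficient algorithm with the exact rate in low dimension, and to determine the logarithmic factors for free ranking.

## A. Proof of Theorem 4.4

We always have $V_i\succeq\lambda I$. Hence $b_k\le\sqrt8$ and $\sum_{k\le\tau_t}b_k\le4$. Define

$$q_{t,i}=\sum_{k\le\min\{\tau_t,O_t\},\ i(k)=i}\frac{b_k^2}{\beta^2s_k}.$$

Since $s_k\ge b_k$, we have $q_{t,i}\le4/\beta^2\le1$.

Line 5 multiplies $\det V_i$ by $\det(I+B)$, where $B\succeq0$ has trace $q_{t,i}$. This factor lies between $1+q_{t,i}$ and $e^{q_{t,i}}$. Therefore

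$$\text{line 5 raises }\ln\det V_i\text{ by an amount in }[q_{t,i}/2,\ 1].\tag{4}$$

*Proof of Lemma 4.3.* Fix a block and a step at which an epoch of that block starts, with statistics $(V^0,y^0)$. Index by $r$ the observations added during the epoch. Let $\eta_r$ be the observed weight minus its mean $w_r$. The quantities $x_r$ and $s_r$, and whether the observation is added, are determined before its weight is revealed.

For $z\in\mathbb R^d$, consider the running product

$$\Lambda(z)=\prod_r\mathbb 1\{w_r\le s_r,\ |z^\top x_r|\le s_r\}\exp\left(\frac{z^\top x_r\eta_r-(z^\top x_r)^2}{s_r}\right).$$

We have $|\eta_r|\le1$, its conditional variance is at most $w_r$, and $e^v\le1+v+v^2$ for $|v|\le1$. So $\Lambda(z)$ is a non-negative supermartingale. The same holds for its average $\bar\Lambda$ over $z$ uniform in $\{\|z\|_{V^0}\le\beta\}$. Apply Ville's inequality and a union bound over at most $n$ blocks and $n$ starting steps. With probability at least $1-n^{-2}$, all these averages stay below $n^4$. Assume this event.

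We prove by induction that the error $\|V^{-1}y-\theta_*\|_V=\|y-V\theta_*\|_{V^{-1}}$ of each block is at most $\beta/2$ at the start of an epoch and at most $\beta$ during it. Initially it is at most $\sqrt\lambda\le\beta/2$.

Suppose the claim holds through the start of step $t$. Let $(V,y)$ be the statistics of a block after line 5 of that step. Put $Z=\sum_rx_r\eta_r/s_r$, summing over its current epoch.

By (3), $w_r\le s_r$ for every $r$. If $\|z\|_V\le\beta$, then also $|z^\top x_r|\le b_r\le s_r$, because the matrix only grows within an epoch. For such $z$,

$$\ln\Lambda(z)\ge z^\top Z-\|z\|_V^2.$$

Suppose $\|Z\|_{V^{-1}}>\beta/2$, and let $z_0=\frac\beta4V^{-1}Z/\|Z\|_{V^{-1}}$. Then $Z=\kappa Vz_0$ with $\kappa>2$. Every $z$ with $\|z-z_0\|_V\le\beta/8$ has $\|z\|_V\le\beta$ and $z^\top Vz_0\ge0$. Thus

$$\ln\Lambda(z)\ge2z^\top Vz_0-\|z\|_V^2=\|z_0\|_V^2-\|z-z_0\|_V^2\ge\frac{3\beta^2}{64}\ge4d+4\ln n.$$

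By (4), $\det V\le e\,16^d\det V^0$. These $z$ therefore fill a fraction $8^{-d}(\det V^0/\det V)^{1/2}\ge e^{-4d}$ of the mixing ellipsoid. This gives $\bar\Lambda\ge n^4$, a contradiction. Consequently,

$$\|y-V\theta_*\|_{V^{-1}}\le\|y^0-V^0\theta_*\|_{(V^0)^{-1}}+\|Z\|_{V^{-1}}\le\beta.$$

Finally, suppose line 6 replaces $V$ by $V'=V/8+\lambda I$. The non-negative quadratic

$$z\mapsto\tfrac18\|z-V^{-1}y\|_V^2+\lambda\|z\|_2^2$$

has Hessian $2V'$, and its minimizer is the new estimate. The new squared error is thus at most its value at $\theta_*$, which is at most $\beta^2/8+\lambda=\beta^2/4$. □

**Lemma A.1** *For every block, $\sum_tq_{t,i}\le40d\ln K_i$.*

*Proof.* Line 6 lowers $\ln\det V_i$ by at most $d\ln8=\frac34d\ln16$. This is at most three quarters of the gain during the epoch it closes. By (4), the final matrix satisfies

$$\ln(\det V_i/\lambda^d)\ge\tfrac18\sum_tq_{t,i}.$$

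By induction, $V_i$ is at most $\frac87\lambda I$ plus the sum of all matrices ever added to it in line 5. That sum has trace at most $nK_i^3$, since $1/s_k\le K_i^2$ within the block. As $\lambda\ge d$, the AM–GM inequality gives

$$\ln(\det V_i/\lambda^d)\le d\ln\big(\tfrac87+NK_i^3\big)\le5d\ln K_i.\qquad\square$$

**Lemma A.2** *For any rule selecting the lists and any non-negative, non-increasing sequence $\gamma$,*

$$\mathbb E\sum_t\mathbb 1\{\mathcal E_t\}\,\mathrm{err}^\gamma_{\tau_t}(w_t,U_t)\le62\beta\sqrt{ndH(\gamma)}+d\sqrt{n\Gamma(\gamma)}.$$

*Proof.* Write $\tau=\tau_t$. If $\sum_{k\le\tau}b_k\ge1$, then $\gamma_{\tau+1}p_{\tau+1}\le\sum_{k\le\tau}\gamma_kp_kb_k$. Otherwise $\tau=|A_t|$ or $\tau=2^N$. So on $\mathcal E_t$, inequality (3) gives

$$\mathrm{err}^\gamma_\tau(w_t,U_t)\le3\sum_{k\le\tau}\gamma_kp_kb_k+\gamma_{2^N}.$$

It also gives

$$\sum_{k\le\tau}p_ks_k\le\sum_{k\le\tau}(p_kw_k+3b_k+k^{-2})\le15.$$

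Position $k$ is observed with probability $p_k$. By Cauchy–Schwarz,

$$\sum_{k\le\tau}\gamma_kp_kb_k\le\Big(15\sum_{k\le\tau}\gamma_k^2p_k\frac{b_k^2}{s_k}\Big)^{1/2}\le\beta\Big(15\sum_i\bar\gamma_i^2\,\mathbb E[q_{t,i}\mid\mathcal H_t,A_t]\Big)^{1/2}.$$

Sum over $t$, and apply Jensen's inequality, Lemma A.1 and Lemma 4.2. The leading constant is $3\sqrt{600\ln2}<62$. □

*Proof of Theorem 4.4.* On $\mathcal E_t$, monotonicity gives

$$\alpha\max_Af(A,w_t)\le\alpha\max_Af(A,U_t)\le f(A_t,U_t).$$

By Lemma 4.1, the regret of the step is at most $\mathrm{err}^\gamma_{\tau_t}(w_t,U_t)$, so Lemma A.2 applies. By Lemma 4.3, the remaining steps contribute at most 1 in expectation. □

## B. Proof of the Upper Bound in Theorem 4.5

Draw the environment from a finitely supported prior. Fix $t$ and condition on $\mathcal H_t$. Let $\mu$ and $\Sigma$ be the posterior mean and covariance of $\theta_*$. For each block put

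$$\epsilon_i=\frac1{dK_i^3},\qquad W_i=\Sigma+\epsilon_iI,\qquad\Phi_i(\Sigma)=\ln\det(I+\Sigma/\epsilon_i).$$

The function $\Phi_i$ is non-negative, increasing and concave. By the law of total covariance and Jensen's inequality, further information cannot increase its expected value at the posterior covariance. This includes information carried by the contexts.

Fix a list $A$. Let $D_i(A)$ be the expected decrease of $\Phi_i$ caused by the feedback from playing $A$. Put $\Psi(A)=\sum_i\bar\gamma_i^2D_i(A)$.

Let $\bar p_k$ be the posterior probability that the first $k-1$ weights of $A$ are zero. Let $\mu_k,\Sigma_k$ be the posterior mean and covariance given that event, or $\mu,\Sigma$ if $\bar p_k=0$. With $\bar w_k=\mu_k^\top x_k$, we have $\bar p_k=\prod_{l<k}(1-\bar w_l)$. Hence

$$\bar f(A):=\mathbb E[f(A,w_t)\mid\mathcal H_t]=f(A,\bar w).$$

Call a position $k$ in block $i$ *stable* if

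$$\|\mu_k-\mu\|_{W_i^{-1}}\le1\quad\text{and}\quad\Sigma_k+\epsilon_iI\succeq W_i/2.$$

**Lemma B.1** *For each block $i$, with the convention $0/0=0$:*

1. *$\sum_k\bar p_k\|\Sigma_kx_k\|^2_{W_i^{-1}}/\bar w_k\le D_i(A)$.*
2. *Every unstable position $k$ in block $i$ has $\bar p_k\le6D_i(A)$.*

*Proof.* Let $\mu',\Sigma'$ be the random posterior mean and covariance given the feedback on some fixed prefix of $A$. Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $W_i^{-1/2}(\Sigma'+\epsilon_iI)W_i^{-1/2}$. Then $\Phi_i(\Sigma)-\Phi_i(\Sigma')=-\sum_r\ln\nu_r$. The law of total covariance gives $\mathbb E\sum_r(1-\nu_r)=\mathbb E\|\mu'-\mu\|^2_{W_i^{-1}}$. Therefore

$$D_i(A)\ge\mathbb E\Big[\|\mu'-\mu\|^2_{W_i^{-1}}+\sum_r(\nu_r-1-\ln\nu_r)\Big].\tag{5}$$

Every term in the bracket is non-negative.

For the first claim, take the whole list as the prefix. By Bayes' rule, observing position $k$ moves the mean by $\Sigma_kx_k/\bar w_k$ after a click, and by $-\Sigma_kx_k/(1-\bar w_k)$ otherwise. If $\bar w_k\in\{0,1\}$, then $\Sigma_kx_k=0$. Martingale increments are orthogonal, so

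$$\mathbb E\|\mu'-\mu\|^2_{W_i^{-1}}=\sum_k\frac{\bar p_k\|\Sigma_kx_k\|^2_{W_i^{-1}}}{\bar w_k(1-\bar w_k)}.$$

For the second claim, take the prefix of length $k-1$. With probability $\bar p_k$ it receives no click, and then $(\mu',\Sigma')=(\mu_k,\Sigma_k)$. If $k$ is unstable, the bracket in (5) is then at least $\min\{1,\ln2-\frac12\}>\frac16$. □

Let $\xi=1+\max_i\|\theta_*-\mu\|_{W_i^{-1}}$. The last block attains the maximum, and $\operatorname{tr}(W_i^{-1}\Sigma)\le d$. So $\mathbb E[\xi^2\mid\mathcal H_t]\le4d$.

**Lemma B.2** *For every list $A$ and every $\theta_*$ in the support of the posterior,*

$$|f(A,w_t)-\bar f(A)|\le5\xi\sqrt{\Psi(A)}+\frac{7\xi}{\sqrt{dN}}+\gamma_{2^N}.$$

*Proof.* Let $\tau\le\min\{|A|,2^N\}$ be the length of the longest prefix of stable positions. By Lemma 4.1, it suffices to bound $\mathrm{err}^\gamma_\tau(\bar w,w_t)$.

At a stable position $k$ in block $i$, the two stability conditions give

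$$|w_k-\bar w_k|\le\xi\|x_k\|_{W_i}\le2\xi\|(\Sigma_k+\epsilon_iI)x_k\|_{W_i^{-1}}\le2\xi\big(\|\Sigma_kx_k\|_{W_i^{-1}}+\sqrt{\epsilon_i}\big).$$

Since $\sum_k\bar p_k\bar w_k\le1$, Cauchy–Schwarz and Lemma B.1(1) yield

$$\sum_{k\le\tau}\gamma_k\bar p_k\|\Sigma_kx_k\|_{W_{i(k)}^{-1}}\le\sqrt{\Psi(A)}.$$

Since $K_0\ge N$ and $K_{i+1}\ge2K_i$,

$$\sum_{k\le\tau}\sqrt{\epsilon_{i(k)}}\le\sum_i(dK_i)^{-1/2}\le\frac{3.5}{\sqrt{dN}}.$$

It remains to bound $\gamma_{\tau+1}\bar p_{\tau+1}$ when $\tau<|A|$. If $\tau=2^N$, this is at most $\gamma_{2^N}$. Otherwise position $\tau+1$ is unstable, and Lemma B.1(2) bounds it by $\gamma_{\tau+1}\sqrt{\bar p_{\tau+1}}\le\sqrt{6\Psi(A)}$. Add the three contributions, using $\xi\ge1$. □

**Bayesian regret.** Thompson sampling draws a parameter from the posterior and plays an optimal list for it, with ties broken by a fixed rule. Given $\mathcal H_t$, the list $A_t$ is independent of $\theta_*$ and has the same law as the optimal list $A_t^*$.

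The conditional expected regret is thus $\mathbb E[f(A_t^*,w_t)-\bar f(A_t^*)\mid\mathcal H_t]$. By Lemma B.2 and Cauchy–Schwarz, it is at most

$$10\sqrt{d\,\mathbb E[\Psi(A_t)\mid\mathcal H_t]}+14/\sqrt N+\gamma_{2^N}.$$

The expected decreases of $\Phi_i$ sum to at most its initial value. The prior covariance has trace at most 1, so

$$\sum_t\mathbb ED_i(A_t)\le d\ln(1+K_i^3)\le3d\log_2K_i.$$

By Jensen's inequality and Lemma 4.2, the Bayesian regret is at most

$$10d\sqrt{3nH(\gamma)}+14d\sqrt n+d\sqrt{n\Gamma}.\tag{6}$$

**Removing the prior.** We use the following case of the minimax theorem of Fan (1953). If $X$ is compact and convex, $Y$ is convex, and a payoff on $X\times Y$ is affine in each argument and continuous in the first, then $\min_X\sup_Y=\sup_Y\min_X$.

Describe an agent by numbers $\pi(h,A)\in[0,1]$, one for each history $h$ and list $A$. The number $\pi(h,A)$ is the product of the agent's probabilities for the actions in $h$ and for then playing $A$. The only constraints are that $\sum_A\pi(h,A)$ equals the number assigned to the preceding history and action, or 1 at the first step.

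These vectors form a convex set that is compact in the product topology. A fixed environment can reach only finitely many histories, so its regret is affine and continuous in $\pi$. Take $Y$ to be the finitely supported priors. The theorem gives one agent whose regret is at most (6) in every environment. □

## C. Proof of the Lower Bounds in Theorems 4.5 and 4.7

**Lemma C.1** *Let $n_1,\dots,n_J\ge d^2$ be integers with sum at most $n$. Let $k_1,\dots,k_J\le K$ be positive integers with $k_j\ge4^jd/(8\sqrt{n_j})$. Then*

$$R^*(n)\ge\frac d{768}\sum_j\gamma_{k_j}\sqrt{n_j},\qquad R^*_{\rm rank}(n)\ge\frac d{768}\sum_j(\gamma_{k_j}-\gamma_{2k_j})\sqrt{n_j}.$$

*Proof.* **Construction.** Let $m=d-1$. Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $\{\pm1\}^m$. Put

$$z_j=\sum_{i\le j}4^{-i}\sigma_i,\qquad\theta_*=\frac1{\sqrt2}\Big(1,\frac{z_J}{\sqrt m}\Big),\qquad\rho_j=\frac1{4k_j},\qquad\Delta_j=\frac m{8\sqrt{n_j}}\le\frac18.$$

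Phase $j$ lasts $n_j$ steps. Any steps after the last phase have zero contexts. Each item has a type $u\in\{\pm1\}^m$. In phase $j$, an *active* item of type $u$ has context

$$x_{j,u}=\sqrt2\rho_j\Big(1-\frac{4^j\Delta_j\,u^\top z_{j-1}}m,\ \frac{4^j\Delta_j\,u}{\sqrt m}\Big),$$

and an inactive item has context zero.

Clearly $\|\theta_*\|_2\le1$. The assumption on $k_j$ gives $4^j\Delta_j\rho_j\le\frac14$, so $\|x_{j,u}\|_2\le\sqrt2(\frac14+\frac1{12}+\frac14)<1$. The click probability of an active item is

$$w_{j,u}=\rho_j\big(1+\Delta_j\,u^\top\zeta_j/m\big),\qquad\zeta_j=4^j(z_J-z_{j-1}).$$

Each coordinate of $\zeta_j$ has the sign of the same coordinate of $\sigma_j$, and magnitude in $[\frac23,\frac43]$. So $w_{j,u}\in[\rho_j/2,3\rho_j/2]$, and the best type is $\sigma_j$. Each coordinate in which $u$ differs from $\sigma_j$ lowers $w_{j,u}$ by at least $4\rho_j\Delta_j/(3m)$.

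For $R^*$, the feasible set has one list per type, made of $\max_jk_j$ items of that type. The first $k_j$ items of each list are active in phase $j$. For $R^*_{\rm rank}$, there are $2\max_jk_j$ items of each type, all active.

**Information.** Flip one coordinate of $\sigma_j$. The contexts of phases $1,\dots,j$ do not change. In phase $i\le j$, each active click probability changes by $\rho_i4^{i-j}/(4\sqrt{n_i})$. Using $\mathrm{kl}(w,w')\le(w-w')^2/(w'(1-w'))$, one observation contributes divergence at most $\rho_i16^{i-j}/(5n_i)$.

The expected number of active items observed in a step is at most $2/\rho_i$, because $\sum_kp_kw_k\le1$. By the chain rule, the divergence between the two laws of the history through phase $j$ is at most

$$\frac25\sum_{i\le j}16^{i-j}<\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Hence, in any step of phase $j$, the type at any position $l\le k_j$ disagrees with $\sigma_j$ in each coordinate with probability at least $1/4$. Writing $w^*=w_{j,\sigma_j}$, we obtain

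$$\mathbb E\sum_{l\le k_j}(w^*-w_l)\ge\frac{k_j\rho_j\Delta_j}3=\frac{\Delta_j}{12}.$$

**Regret.** Consider $k$ active items with $k_j\le k\le2k_j$. Telescoping the products gives

$$\prod_{l\le k}(1-w_l)-(1-w^*)^k\ge\Big(1-\frac{3\rho_j}2\Big)^k\sum_{l\le k_j}(w^*-w_l)\ge\frac14\sum_{l\le k_j}(w^*-w_l).$$

In both constructions the optimal list minimizes every $p_{k+1}$ at once, so each term of (1) contributes non-negative regret. For $R^*$, keep the terms with $k\ge k_j$. They all involve $p_{k_j+1}$ and have total coefficient $\gamma_{k_j}$. For $R^*_{\rm rank}$, keep the terms with $k_j\le k<2k_j$, whose total coefficient is $\gamma_{k_j}-\gamma_{2k_j}$.

The expected regret of phase $j$ is at least this coefficient times $n_j\Delta_j/48\ge d\sqrt{n_j}/768$. Some choice of the signs attains the average. □

*Proof of the lower bounds.* Let $N_0=N-1\ge n/(2d^2)$. We apply Lemma C.1 twice and take the larger bound.

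For the logarithmic term, let $J=1+\lfloor\log_{32}N_0\rfloor\ge\log_{32}N$ and $n_j=d^2\lfloor N_0/J\rfloor$. Since $N_0\ge32^{J-1}\ge J16^{J-1}$, we have $n_j\ge d^216^{J-1}$. Every choice of $1\le k_j\le K$ is therefore admissible. Also $\sum_j\sqrt{n_j}\ge\frac12\sqrt{nJ}$.

Taking $k_j=1$ gives $R^*(n)=\Omega(d\sqrt{n\ln N})$. If $g_0>0$, taking $k_j$ to be a power of two that attains $g_0$ gives $R^*_{\rm rank}(n)=\Omega(g_0d\sqrt{n\ln N})$.

For the discount term, let $J=\lceil N_0/2\rceil$. For $R^*$, set $k_j=4^{j-1}$ and $h_j=\gamma_{k_j}$. For $R^*_{\rm rank}$, set $h_j=g_{2j-2}$ and let $k_j\ge4^{j-1}$ be a power of two that attains it. Let $S=\sum_{j\le J}h_j^2$, which we may assume is positive.

Discard the final phases with $h_j=0$. The remaining ones have $k_j\le K$. For these, put

$$n_j=d^2\Big\lceil\frac{N_0h_j^2}{2S}\Big\rceil.$$

The ceilings sum to an integer less than $N_0/2+J\le N_0+\frac12$, so $\sum_jn_j\le n$. Moreover,

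$$\sum_jh_j\sqrt{n_j}\ge d\sqrt{N_0S/2}\ge\tfrac12\sqrt{nS}.$$

Since $N+1\le4J$, monotonicity gives $\Gamma\le4S$ in the first case and $G\le4S$ in the second. □

## D. Proof of the Upper Bound in Theorem 4.7

Every finite set of vectors in $\mathbb R^d$ contains at most $d$ vectors that express each member of the set with coefficients in $[-2,2]$. Such a *spanner* can be found in polynomial time (Awerbuch & Kleinberg, 2008).

At each step, find a nonempty spanner of the contexts, remove it, and repeat until no items remain. Listing the spanners one after another gives the *spanner order*.

Replace the oracle in Algorithm 1 by the following rule. Fill the positions $1,\dots,L$ in turn. A position divisible by $n$ receives the first unused item in the spanner order. Any other position receives an unused item with the largest $U_t$. Play the first $\min\{K,L\}$ positions.

Let $c=\lceil\ln n\rceil$, and let $M$ be the least power of two with $M\ge nd(1+4c)$. Define the non-increasing sequence

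$$\gamma'_l=\sup_{k\ge l}(\gamma_k-\gamma_{Mk}).$$

Let $Q_k$ be the probability of no click among the first $k$ positions of this permutation, with $Q_k=Q_L$ for $k>L$. Define $Q_k^*$ likewise for the items sorted by decreasing $w_t$. By (1), the regret of the step is

$$\sum_{k<L}(\gamma_k-\gamma_{k+1})(Q_k-Q_k^*).\tag{7}$$

**Lemma D.1** *For every $k\le L$, $Q_{Mk}\le Q_k^*+1/n$.*

*Proof.* This is immediate if the $k$ best items all lie in the first $Mk$ positions. Otherwise, let $v$ be the largest click probability outside those positions.

The first $Mk$ positions contain the first $(1+4c)k$ spanners. Each of them expresses the item attaining $v$ with coefficients at most 2. Click probabilities are linear and non-negative, so they sum to at least $v/2$ on each spanner. At least $4ck$ of these spanners contain none of the $k$ best items.

Let $P$ be the product of $1-w_t(a)$ over those of the $k$ best items that lie in the first $Mk$ positions. Then

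$$Q_{Mk}\le Pe^{-2ckv},\qquad Q_k^*\ge P(1-v)^k.$$

If $v\le\frac12$, then $e^{-2v}\le1-v$, so $Q_{Mk}\le Q_k^*$. If $v>\frac12$, then $Q_{Mk}\le e^{-c}\le1/n$. □

**Lemma D.2** *If $w_t\le U_t$, then for every $k<L$,*

$$Q_k-Q_k^*\le\sum_{k/n<l\le k}p_l\big(U_t(a_l)-w_l\big)+\frac4n.$$

*Proof.* Let $v$ be the largest click probability after position $k$, and put $\tilde w_l=\max\{w_l,v\}$. Each of the $k$ best items either lies in the first $k$ positions or has click probability at most $v$. Hence $Q_k^*\ge\prod_{l\le k}(1-\tilde w_l)$.

Call a position $l\le k$ *regular* if $l>k/n$ and $n\nmid l$. At a regular position, the selection rule gives $\tilde w_l\le U_t(a_l)$. By telescoping, replacing $w_l$ with $\tilde w_l$ at all regular positions lowers the product $Q_k$ by at most the displayed sum.

There are $r\le2k/n\le k/2$ other positions. Making the replacement there as well lowers the product by at most a further

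$$rv(1-v)^{k-r}\le\frac r{k-r}\le\frac4n.\qquad\square$$

*Proof of the upper bound.* Assume $\mathcal E_t$ and split (7) at $\tau=\tau_t$.

For $k\le\tau$, use Lemma D.2. Position $l$ occurs only for $l\le k<nl$, so its total coefficient is at most $\gamma_l-\gamma_{nl}\le\gamma'_l$.

The terms with $k>\tau$ vanish if $\tau=|A_t|$. Otherwise, Lemma D.1 gives

$$Q_k-Q_k^*\le Q_k-Q_{Mk}+\frac1n=\sum_{k<l\le\min\{Mk,L\}}p_lw_l+\frac1n.$$

Position $l$ occurs here only for $k_0\le k<l$, where $k_0=\max\{\tau+1,\lceil l/M\rceil\}$. Its total coefficient is at most $\gamma_{k_0}-\gamma_{Mk_0}\le\gamma'_{\tau+1}$. In addition, $\sum_{l>\tau}p_lw_l\le p_{\tau+1}$.

The coefficients in (7) sum to at most 1. The regret of the step is therefore at most $\mathrm{err}^{\gamma'}_\tau(w_t,U_t)+4/n$. Lemmas A.2 and 4.3 give

$$R^1(n)\le62\beta\sqrt{ndH(\gamma')}+d\sqrt{n\Gamma(\gamma')}+5.$$

Finally, $[k,Mk]$ is covered by $\log_2(2M)$ dyadic intervals, so $\gamma'_{2^j}\le g_j\log_2(2M)=O(g_j\ln n)$. Thus $H(\gamma')=O(G\ln^3n)$. Together with $\beta^2=O(d\ln n)$, this gives $R^1(n)=O(d\sqrt{nG}\ln^2n+1)$. □
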